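# Sub-Gaussian covariance estimation under heavy tails: a short proof via products of block errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Fernandez-Rico's thesis says that, under bounded kurtosis, a covariance matrix can be estimated in operator norm at the dimension-free rate available for Gaussian data. We give a short, self-contained proof with explicit constants. We bound a median of block errors by a product of block errors. This product is a homogeneous polynomial in the direction, so its maximum on the sphere is controlled by its mean square at a Gaussian vector. Independence and Markov's inequality then give the required tail bound. The proof uses no truncation, PAC-Bayesian inequality or empirical process theory, and no preliminary estimate of the trace, norm or effective rank.

**Keywords:** covariance, heavy tails, median of means, effective rank.

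## 1 Introduction

Let $\Sigma$ be the covariance matrix of a centered random vector in $\mathbb R^d$, to be estimated in operator norm from $n$ independent observations. For Gaussian data, the difficulty of this task is measured by the effective rank

$$r(\Sigma):=\frac{\operatorname{tr}(\Sigma)}{\|\Sigma\|_{\rm op}}.$$

Once $n\ge r(\Sigma)+\log(1/\alpha)$, the sample covariance has error at most a constant times $\|\Sigma\|_{\rm op}\sqrt{(r(\Sigma)+\log(1/\alpha))/n}$, with probability at least $1-\alpha$ [Koltchinskii and Lounici, 2017]. We seek the same guarantee when only four moments are available.

**Assumption 1.1** (i.i.d. data with bounded kurtosis)**.** The vectors $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d., with $\mathbb E\|X_1\|^2<\infty$ and $\Sigma:=\mathbb E[X_1X_1^\top]\neq0$. For some $\kappa<\infty$,

$$\forall v\in\mathbb R^d:\quad \mathbb E\langle X_1,v\rangle^4\le\kappa\,\langle v,\Sigma v\rangle^2 .$$

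This is Assumption 3.1 of [Fernandez-Rico, 2022] without the condition $\mathbb E X_1=0$, which we do not need. Note that $\kappa\ge1$ and $r(\Sigma)\ge1$.

In this setting, [Mendelson and Zhivotovskiy, 2020] reached the Gaussian rate with an extra factor $\log r(\Sigma)$ multiplying $r(\Sigma)$. Theorem 3.3 ("Main result") of [Fernandez-Rico, 2022], obtained jointly with Oliveira, removes that factor. We prove it in the following form.

**Theorem 1.2** (Main result; proof in §5.1)**.** *There is an estimator $\widehat\Sigma$, depending only on the sample and on $\kappa$, with the following property. Under Assumption 1.1, for every $\alpha\in(0,1)$ such that $n\ge10^4\kappa\,(r(\Sigma)+\log(1/\alpha))$,*

$$\mathbb P\left[\|\widehat\Sigma-\Sigma\|_{\rm op}\le200\sqrt\kappa\,\|\Sigma\|_{\rm op}\sqrt{\frac{r(\Sigma)+\log(1/\alpha)}{n}}\,\right]\ge1-\alpha .$$

Since $\sqrt{a+b}\le\sqrt a+\sqrt b$, this gives Theorem 3.3 of the thesis with $C(\kappa)=10^4\kappa$. The estimator in the thesis is tuned using both $\kappa$ and $\alpha$, whereas ours serves all these confidence levels at once. In §5.2 we also give a version that uses $\alpha$ but not $\kappa$. As in the thesis, computational efficiency is not claimed. The thesis's separate results on the scalar trimmed mean are neither used nor reproved here.

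**1.1 Main proof ideas.** Split the sample into $2k-1$ blocks, and let $A_j$ be the error of the sample covariance of block $j$. The difficulty is to bound the median of the numbers $|\langle v,A_jv\rangle|$ simultaneously for all unit vectors $v$.

If this median is at least $t$, then for some set $J$ of $k$ blocks the product

$$P_J(v)=\prod_{j\in J}\langle v,A_jv\rangle$$

is at least $t^k$ in absolute value. The product has two useful properties.

- Its factors are independent. Its second moment therefore involves only fourth moments of the data, however large $k$ is.
- It is a homogeneous polynomial of degree $2k$ in $v$. Its squared maximum on the sphere is therefore at most its Gaussian mean square divided by $(2k)!$, in any dimension.

Together they bound the median by a constant times $\|\Sigma\|_{\rm op}\sqrt{\kappa k/n}$ in every direction, with failure probability at most $e^{r(\Sigma)/2-2k}$.

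The effective rank enters only this probability. Whether a candidate matrix satisfies the bound can be checked from the data, using the candidate's own norm. We output a candidate that satisfies it for all $k$ down to the smallest possible value.

**1.2 Further background.** The proof in the thesis combines a PAC-Bayesian Bernstein inequality, counting arguments, a comparison of smoothed and unsmoothed truncated processes, a minimax argument over density matrices, and preliminary estimates of $\operatorname{tr}(\Sigma)$ and $\|\Sigma\|_{\rm op}$. The other routes we know are the following.

- [Catoni and Giulini, 2017, Propositions 4.1–4.2] give a short PAC-Bayesian argument with a smoothed influence function. It yields the rate when $\operatorname{tr}(\Sigma)$ and $\|\Sigma\|_{\rm op}$ are known up to constants.
- [Abdalla and Zhivotovskiy, 2026] proved the theorem independently of the thesis. They analyze a truncated process by PAC-Bayesian methods and estimate those two parameters separately.
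- [Oliveira and Rico, 2024] remove the density matrices from the thesis's argument and keep its other steps. [Oliveira et al., 2026] simplify the smoothing step and treat tensors, using Bousquet's inequality and an existing estimator of $r(\Sigma)$.
- [Bartl and Mendelson, 2025] treat covariance estimation as an application of generic chaining and the majorizing measures theorem.

The papers in the last three items also handle adversarial contamination, which is not part of Theorem 3.3 of the thesis; see Remark 5.2.

The simplification here is in two places. Uniformity over directions comes from the orthogonality of polynomials in one variable. There is also no truncation level to tune, so the preliminary estimation stage disappears.

Several ingredients are borrowed. Fitting a parameter to directional medians of means follows [Lugosi and Mendelson, 2019] and [Mendelson and Zhivotovskiy, 2020]; see [Depersin, 2020] for a dimension-dependent analysis of such covariance estimators. The selection over $k$ is a form of the method of [Lepskii, 1991], close to the construction of confidence-independent estimators in [Devroye et al., 2016].

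Lemma 2.1 is a Gaussian form of the classical bound on a polynomial by its Bombieri norm [Beauzamy et al., 1990]. Gaussian integrals were applied to products of linear forms in [Arias-de-Reyna, 1998], and [Harrow, 2013] uses related moment computations in place of nets. Passing to a Gaussian direction is also the starting point of the PAC-Bayesian proofs. What we have not seen elsewhere is the application of Lemma 2.1 to a product of independent block errors.

**1.3 Organization.** Section 2 proves the polynomial inequality. Section 3 defines the median discrepancy, and Section 4 bounds it. Section 5 constructs the estimator and completes the proof. Section 6 lists two questions.

## 2 Some preliminaries

**2.1 Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb S^{d-1}$ for the Euclidean unit sphere. The median of $2k-1$ numbers is the $k$-th largest, which is also the $k$-th smallest. The set of nonzero symmetric positive semidefinite $d\times d$ matrices is $\mathcal P$. We fix an enumerated countable dense subset $\mathcal Q\subset\mathcal P$, used only to make measurable choices. The vector $g\sim\mathcal N(0,I_d)$ is independent of the sample, and $\mathbb E_g$ integrates over $g$ alone.

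**2.2 An inequality for homogeneous polynomials.** Let $Z\sim\mathcal N(0,1)$ have density $\varphi$. The Hermite polynomial $H_q:=(-1)^q\varphi^{(q)}/\varphi$ is monic of degree $q$. Integration by parts gives $\mathbb E[f(Z)H_q(Z)]=\mathbb E f^{(q)}(Z)$ for every polynomial $f$. Hence the variables $H_q(Z)$ are orthogonal, and $\mathbb E H_q(Z)^2=q!$.

**Lemma 2.1.** *If $P$ is a real homogeneous polynomial of degree $q$ on $\mathbb R^d$, then*

$$\max_{v\in\mathbb S^{d-1}}P(v)^2\le\frac{\mathbb E_g\,P(g)^2}{q!}.$$

*Proof.* Fix $v\in\mathbb S^{d-1}$ and write $g=Zv+g'$, where $Z=\langle g,v\rangle$ is independent of $g'$. By homogeneity, $z\mapsto P(zv+g')$ has degree at most $q$, and its coefficient of $z^q$ is $P(v)$. This is also its coefficient of $H_q$ in the basis $H_0,\dots,H_q$. Orthogonality gives $\mathbb E[P(g)^2\mid g']\ge q!\,P(v)^2$, and we average over $g'$. □

## 3 Proof elements: blocks and medians

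**Definition 3.1** (Median discrepancy)**.** A *level* is an integer $k$ with $1\le k\le n/2$. Given a level $k$, let $m:=\lfloor n/(2k)\rfloor$, so that $m\ge n/(4k)$. Define the block covariances

$$S_{k,j}:=\frac1m\sum_{i=(j-1)m+1}^{jm}X_iX_i^\top,\qquad j\in[2k-1].$$

For $M\in\mathcal P$, set

$$D_k(M):=\max_{v\in\mathbb S^{d-1}}\ \operatorname*{med}_{j\in[2k-1]}\big|\langle v,(S_{k,j}-M)v\rangle\big| .$$

This quantity is jointly continuous in $M$ and the sample. Two matrices with small discrepancy must be close to each other.

**Lemma 3.2.** *For every level $k$ and all $M,M'\in\mathcal P$,*

$$\|M-M'\|_{\rm op}\le D_k(M)+D_k(M').$$

*Proof.* Fix $v\in\mathbb S^{d-1}$. At least $k$ of the $2k-1$ indices $j$ satisfy $|\langle v,(S_{k,j}-M)v\rangle|\le D_k(M)$, and at least $k$ satisfy the corresponding inequality for $M'$. Some index satisfies both, so $|\langle v,(M-M')v\rangle|\le D_k(M)+D_k(M')$. Maximize over $v$. □

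## 4 From medians to products

The next proposition is the only probabilistic estimate we need. Put

$$\delta_k:=50\sqrt{\kappa k/n}.$$

**Proposition 4.1.** *Under Assumption 1.1, for every level $k$ and every $s\ge\|\Sigma\|_{\rm op}$,*

$$\mathbb P\big[D_k(\Sigma)\ge\delta_k\,s\big]\le\exp\left(\frac{\operatorname{tr}(\Sigma)}{2s}-2k\right).$$

*Proof.* For each $J\subset[2k-1]$ of size $k$, define

$$P_J(x):=\prod_{j\in J}\langle x,(S_{k,j}-\Sigma)x\rangle\qquad(x\in\mathbb R^d).$$

There are at most $4^k$ such sets, and each $P_J$ is homogeneous of degree $2k$. The $k$-th power of the median of $2k-1$ nonnegative numbers is at most the product of the $k$ largest. By Lemma 2.1, for every realization of the sample,

$$D_k(\Sigma)^{2k}\le\max_J\max_{v\in\mathbb S^{d-1}}P_J(v)^2\le\sum_J\frac{\mathbb E_g\,P_J(g)^2}{(2k)!}.\tag{4.1}$$

For fixed $x$, the factors of $P_J(x)$ are independent and centered, each with variance $\operatorname{Var}(\langle X_1,x\rangle^2)/m$. Assumption 1.1 therefore gives

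$$\mathbb E\,P_J(x)^2\le\left(\frac\kappa m\right)^k\langle x,\Sigma x\rangle^{2k}.\tag{4.2}$$

Let $\lambda_1,\dots,\lambda_d\in[0,s]$ be the eigenvalues of $\Sigma$. Since $y^{2k}/(2k)!\le e^y$ for $y\ge0$, and $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$,

$$\frac{\mathbb E_g\langle g,\Sigma g\rangle^{2k}}{(4s)^{2k}\,(2k)!}\le\mathbb E_g\,e^{\langle g,\Sigma g\rangle/(4s)}=\prod_{i=1}^d\left(1-\frac{\lambda_i}{2s}\right)^{-1/2}\le e^{\operatorname{tr}(\Sigma)/(2s)}.\tag{4.3}$$

Take expectations in (4.1), exchange the two integrals by Tonelli's theorem, and apply (4.2) and (4.3). As $m\ge n/(4k)$, we obtain

$$\mathbb E\,D_k(\Sigma)^{2k}\le4^k\left(\frac\kappa m\right)^k(4s)^{2k}\,e^{\operatorname{tr}(\Sigma)/(2s)}\le\left(16\,s\sqrt{\frac{\kappa k}{n}}\right)^{2k}e^{\operatorname{tr}(\Sigma)/(2s)}.$$

Markov's inequality finishes the proof, because $16e<50$. □

## 5 The final estimator

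**5.1 The estimator and the proof of the main result.** Say that $M\in\mathcal P$ *passes at level $k$* if

$$D_k(M)<\delta_k\|M\|_{\rm op}.$$

Let $L(M)$ be the largest level at which $M$ fails, with $L(M)=0$ if it never fails. The estimator is

$$\widehat\Sigma\in\operatorname*{arg\,min}_{M\in\mathcal P}L(M).$$

The function $L$ takes finitely many values, and its sublevel sets are open in $\mathcal P$. Its minimum is therefore attained in $\mathcal Q$. Choosing the first minimizer in $\mathcal Q$ makes $\widehat\Sigma$ measurable.

*Proof of Theorem 1.2.* Write $r=r(\Sigma)$, $u=r+\log(1/\alpha)$ and $k=\lceil u/2\rceil$. Since $u\ge1$, we have $k\le u$. The hypothesis $n\ge10^4\kappa u$ then shows that $k$ is a level and that $\delta_k\le1/2$. Proposition 4.1 with $s=\|\Sigma\|_{\rm op}$ gives

$$\mathbb P[L(\Sigma)\ge k]\le\sum_{\ell\ge k}e^{r/2-2\ell}\le\frac{e^{-r/2}}{1-e^{-2}}\,\alpha\le\alpha .$$

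Outside this event, $L(\widehat\Sigma)\le L(\Sigma)<k$, so both matrices pass at level $k$. By Lemma 3.2,

$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le\delta_k\big(\|\widehat\Sigma\|_{\rm op}+\|\Sigma\|_{\rm op}\big)\le\tfrac12\|\widehat\Sigma-\Sigma\|_{\rm op}+2\delta_k\|\Sigma\|_{\rm op}.$$

Hence $\|\widehat\Sigma-\Sigma\|_{\rm op}\le4\delta_k\|\Sigma\|_{\rm op}\le200\,\|\Sigma\|_{\rm op}\sqrt{\kappa u/n}$. □

**5.2 Two variants.** The proof of the main result is complete. We now show that the same method covers two features of the estimator in [Oliveira and Rico, 2024]: unknown kurtosis, and contamination under four moments.

**Theorem 5.1** (Unknown kurtosis)**.** *For each $\alpha\in(0,1)$ there is an estimator $\widetilde\Sigma$, depending only on the sample and on $\alpha$, with the following property. Let Assumption 1.1 hold, and put $u=r(\Sigma)+\log(1/\alpha)$. If $n\ge10^5\kappa u$, then with probability at least $1-\alpha$,*

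$$\|\widetilde\Sigma-\Sigma\|_{\rm op}\le1300\,\|\Sigma\|_{\rm op}\sqrt{\kappa u/n}.$$

*Proof.* Let $k_0=\lceil\log(3/\alpha)\rceil$. If $k_0>n/2$, the hypothesis fails and we output $0$. Otherwise define

$$\widehat T:=\operatorname*{med}_{j\in[2k_0-1]}\operatorname{tr}(S_{k_0,j}),\qquad R(M):=\max_{k_0\le\ell\le n/2}\ \frac{D_\ell(M)}{\sqrt{\ell/n}\,\big(\|M\|_{\rm op}+2\widehat T/\ell\big)}.$$

Let $\widetilde\Sigma$ be the first $M\in\mathcal Q$ with $R(M)<\inf_{\mathcal Q}R+1$. Since $R$ is continuous on $\mathcal P$, we have $R(\widetilde\Sigma)\le R(\Sigma)+1$.

Write $T=\operatorname{tr}(\Sigma)$. Minkowski's inequality, applied to the squared coordinates of $X_1$, gives $\mathbb E\|X_1\|^4\le\kappa T^2$. Thus the scalars $\|X_i\|$ satisfy Assumption 1.1 in dimension one. Apply Proposition 4.1 to them at level $k_0$ with $s=T$. Apply it also to the $X_i$ at each level $\ell\ge k_0$ with $s=\|\Sigma\|_{\rm op}+T/\ell$. We obtain

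$$|\widehat T-T|\le\delta_{k_0}T\quad\text{and}\quad D_\ell(\Sigma)\le\delta_\ell\big(\|\Sigma\|_{\rm op}+T/\ell\big)\ \text{ for all levels }\ell\ge k_0,\tag{5.1}$$

except with probability at most $e^{1/2-2k_0}+\sum_{\ell\ge k_0}e^{-3\ell/2}\le3e^{-k_0}\le\alpha$.

Assume (5.1). Set $k=\lceil r(\Sigma)+\log(3/\alpha)\rceil$ and $\varepsilon=51\sqrt{\kappa k/n}$. Then $k_0\le k\le4u\le n/2$ and $\delta_{k_0}\le\varepsilon\le1/3$, so $T\le2\widehat T\le3T$. It follows that $R(\Sigma)\le50\sqrt\kappa$, $R(\widetilde\Sigma)\le51\sqrt\kappa$ and $2\widehat T/k\le3\|\Sigma\|_{\rm op}$. Lemma 3.2 at level $k$ yields

$$\|\widetilde\Sigma-\Sigma\|_{\rm op}\le\varepsilon\big(\|\widetilde\Sigma\|_{\rm op}+7\|\Sigma\|_{\rm op}\big)\le\tfrac13\|\widetilde\Sigma-\Sigma\|_{\rm op}+8\varepsilon\|\Sigma\|_{\rm op}.$$

The error is thus at most $12\varepsilon\|\Sigma\|_{\rm op}\le1224\,\|\Sigma\|_{\rm op}\sqrt{\kappa u/n}$. □

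**Remark 5.2** (Contamination)**.** Suppose that up to $\eta n$ observations are replaced arbitrarily. For $k\le n/4$, use $4k-1$ blocks of size $\lfloor n/(4k)\rfloor\ge n/(8k)$ in Definition 3.1. Lemma 3.2 is unaffected.

In each direction, at least $2k$ absolute block errors are as large as the median. If $k\ge\eta n$, at least $k$ of these come from unaltered blocks. So (4.1) holds with the $P_J$ computed from the clean sample and with at most $16^k$ sets $J$. For such $k$, Proposition 4.1 follows with $\delta_k=125\sqrt{\kappa k/n}$, since $e\sqrt{2048}<125$.

Now run §5.1 with $u=r(\Sigma)+\log(1/\alpha)+2\eta n$. If $n\ge250^2\kappa u$, the error is at most $500\,\|\Sigma\|_{\rm op}\sqrt{\kappa u/n}$ with probability at least $1-\alpha$. This estimator uses $\kappa$, but neither $\eta$ nor $\alpha$.

## 6 Conclusions

The Gaussian rate under bounded kurtosis follows from one second-moment computation for a product of block errors. The argument leaves two questions.

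**Research direction 1. Higher moments.** With $p>4$ moments, [Oliveira and Rico, 2024] and [Abdalla and Zhivotovskiy, 2026] obtain a contamination term of order $\eta^{1-2/p}$, while Remark 5.2 gives only $\sqrt\eta$. Can a product argument recover the better exponent?

**Research direction 2. Computation.** Inequality (4.1) bounds the discrepancy through polynomials of degree about $r(\Sigma)+\log(1/\alpha)$. Under which further assumptions would bounded degree suffice?

## Bibliography

[Abdalla and Zhivotovskiy, 2026] Abdalla, P. and Zhivotovskiy, N. Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. *Journal of the European Mathematical Society*, 28:1809–1847.

[Arias-de-Reyna, 1998] Arias-de-Reyna, J. Gaussian variables, polynomials and permanents. *Linear Algebra and its Applications*, 285:107–114.

[Bartl and Mendelson, 2025] Bartl, D. and Mendelson, S. Uniform mean estimation via generic chaining. arXiv:2502.15116.

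[Beauzamy et al., 1990] Beauzamy, B., Bombieri, E., Enflo, P., and Montgomery, H. L. Products of polynomials in many variables. *Journal of Number Theory*, 36:219–245.

[Catoni and Giulini, 2017] Catoni, O. and Giulini, I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[Depersin, 2020] Depersin, J. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

[Devroye et al., 2016] Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. Sub-Gaussian mean estimators. *The Annals of Statistics*, 44(6):2695–2725.

[Fernandez-Rico, 2022] Fernandez-Rico, Z. *Optimal statistical estimation: sub-Gaussian properties, heavy-tailed data, and robustness*. Doctoral thesis, IMPA.

[Harrow, 2013] Harrow, A. W. The church of the symmetric subspace. arXiv:1308.6595.

[Koltchinskii and Lounici, 2017] Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133.

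[Lepskii, 1991] Lepskii, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability & Its Applications*, 35(3):454–466.

[Lugosi and Mendelson, 2019] Lugosi, G. and Mendelson, S. Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 175:957–973.

[Mendelson and Zhivotovskiy, 2020] Mendelson, S. and Zhivotovskiy, N. Robust covariance estimation under $L_4-L_2$ norm equivalence. *The Annals of Statistics*, 48(3):1648–1664.

[Oliveira and Rico, 2024] Oliveira, R. I. and Rico, Z. F. Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. *The Annals of Statistics*, 52(5):1953–1977.

[Oliveira et al., 2026] Oliveira, R. I., Rico, Z. F., and Thompson, P. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.
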